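# Optimal Satisficing via Regret Duality, with Applications to Multi-User mmWave Beam and Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much quality of service (QoS) a learner must lose before it settles on actions that meet a target. For every stationary bandit class with bounded rewards and arbitrary feedback, we show that this question is equivalent to regret minimization. Let $V(n)$ be the minimax standard regret. The minimax satisficing regret at margin $\Delta$ is the conjugate $\sup_n\{V(n)-\Delta n\}$, up to constants, an additive $1/\Delta$, and one factor $\log(1/\Delta)$. This factor is unavoidable in general and disappears when $V$ grows polynomially. Both directions are black-box reductions. We then bound the additional cost of mobility and of side information. With abrupt changes, each change costs one new search plus $O(\log T/\Delta)$, whatever the size of the action set. With adversarial contexts, the additional cost is an entropy divided by $\Delta$. Lower bounds show that both terms are necessary. In particular, with contexts, sublinear regret no longer implies bounded satisficing regret. For mmWave systems with ACK/NACK feedback, the results give horizon-free guarantees under interference, per-user targets, and position information.

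## I. Introduction

Millimeter-wave (mmWave) base stations (BSs) must choose a narrow beam and a transmission rate for every user equipment (UE). When channel estimation is too expensive, these choices can be learned from ACK/NACK bits. An operator usually needs an assignment that meets a service target, and gains little from identifying the best one. This is satisficing in the sense of Simon [2].

Özyıldırım, Yaycı, Akturk and Tekin [1] formulated this task as a combinatorial semi-bandit. Their policy, SAT-CTS, has bounded satisficing regret when the target is attainable with a margin, and $O((\log T)^2)$ standard regret when it is unattainable. Their bound is exponential in the number of UEs and depends on the smallest gaps of the instance. They leave open interference, per-UE targets, contexts, nonstationary channels, and guarantees for a learner that keeps its data between phases.

One question underlies all of these: *what determines the price of satisficing, and is it lower than the price of optimizing?* Known lower bounds treat one bandit class at a time. We show that the price is the sum of a search cost and a verification cost. The search cost is

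$$V^*(\Delta)=\sup_{n\ge0}\{V(n)-\Delta n\},$$

the conjugate of the minimax standard regret. The verification cost depends on the environment.

1. **Stationary environments.** Verification costs $O(1/\Delta)$. A converse valid for every class shows that the search cost cannot be avoided (Theorem 1). Any minimax rate $An^\alpha$ therefore yields the minimax satisficing rate $(A/\Delta^\alpha)^{1/(1-\alpha)}$. One policy attains this rate without knowing $\Delta$, never resets its learners, and keeps logarithmic regret when the target is unattainable (Theorem 2).
2. **Piecewise-stationary environments.** Verification costs $O(\log T/\Delta)$ per change for every class (Theorem 3). For $K$ arms and $L$ segments, the minimax rate is $L(K+\log T)/\Delta$.
3. **Contextual environments.** Verification costs an entropy divided by $\Delta$ (Theorem 4). The resulting bound is tight for every two-level class with one good action per context (Theorem 5).

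Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithms and the main bounds, which Section V proves. Section VI applies them, and Section VII concludes. The appendices contain the remaining lower bounds and the non-realizable case.

## II. Related Work

**Table I: Comparison with related works.**

| Work | General reward structure | Converse for every stationary class | Several targets | Changing means | Contexts |
|---|---|---|---|---|---|
| Michel et al. [3] | ✗ | ✗ | ✗ | ✗ | ✗ |
| Hüyük and Tekin [9] | ✗ | ✗ | ✓ | ✗ | ✗ |
| SELECT [4] | ✓ | ✗ | ✗ | ✗ | ✗ |
| Zhang et al. [5] | ✗ | ✗ | ✗ | ✓ | ✗ |
| SAT-CTS [1] | ✗ | ✗ | ✗ | ✗ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

For finitely many arms, bounded regret is possible when the optimal mean or a separating level is known [6]–[8]. Michel et al. [3] obtain bounded satisficing regret for a general threshold, and [9] treats several objectives.

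The closest work is SELECT, by Feng, Ma and Zhu [4]. It converts a learner with regret $\tilde O(An^\alpha)$ into a policy with satisficing regret $(A/\Delta^\alpha)^{1/(1-\alpha)}$ up to polylogarithmic factors. The same paper proves separate lower bounds for finite-armed, concave and Lipschitz bandits. An extension to knapsack constraints appears in [10]. Our stationary policy follows SELECT in drawing a candidate from the learner's trajectory. The reverse reduction, the removal of the logarithms, and the analysis without resets are new.

Zhang, Zhu and Xie [5] prove a lower bound of order $L\log(\Delta^2T/L)/\Delta$ for two Gaussian arms and $L$ stationary segments. Their upper bound pays $\log T$ for every bad arm in every segment. We pay it once per change, for any class. Their algorithm needs $T$, while ours needs $\Delta$. Our Lemma 5 adapts their idea of charging information to satisficing regret. We know of no earlier horizon-free bound on expected satisficing regret for general contextual classes.

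Several of our tools are classical. The stopping rules go back to Wald [11] and Page [12], and cumulative surplus over a target also drives the rule in [8]. The reverse reduction is a noisy binary search [13] in which queries have unequal costs. The contextual policy keeps the gate-then-learner design of [1]. Its weight update is a variant of the specialist updates in [14].

## III. Problem Formulation

### A. System and Feedback Model

In slot $t$ the learner sees a context $x_t\in\mathcal X$ and selects an assignment $S_t\in\mathcal S$. It then receives an observation whose law, given the past, is $\nu(\cdot\mid x_t,S_t)$. The model $\nu$ is unknown and belongs to a known class $\mathcal V$. Contexts may be chosen by an adaptive adversary. We omit $x$ when there are no contexts. All spaces are standard Borel and all maps are measurable.

The observation includes a service vector $Y_t\in[0,1]^J$ with mean $\mu(x_t,S_t)$, and it may include anything else. Given a target $\tau\in[0,1]^J$, define the *slack*

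$$g(x,s)=\min_{j\in[J]}\{\mu_j(x,s)-\tau_j\},\qquad g^\star(x)=\sup_s g(x,s).$$

Write $g_t=g(x_t,S_t)$.

In [1] there are $M$ UEs, $B$ BSs, $K$ beams per BS and $R$ rates, and the observation is the vector of ACK bits. Their network-average target is the case $J=1$, with $Y_t$ equal to the average delivered rate divided by the largest rate. Per-UE targets are the case $J=M$. We assume neither that rewards separate across UEs nor that their outcomes are independent.

### B. Regret and Minimax Quantities

The satisficing regret and the standard regret are

$$R^S(T)=\sum_{t\le T}[-g_t]_+,\qquad R^{\rm std}(T)=\sum_{t\le T}\bigl(g^\star(x_t)-g_t\bigr).$$

The target has *margin* $\Delta\in(0,1]$ if $g^\star(x_t)\ge\Delta$ in every slot. In that case $R^S\le R^{\rm std}$. Define

$$V(n)=\inf_{\text{policy}}\ \sup\ \mathbb E[R^{\rm std}(n)],\qquad V^*(\Delta)=\sup_{n\ge0}\{V(n)-\Delta n\},$$

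where the first supremum is over $\mathcal V$ and over context adversaries.

For $J=1$ without contexts, $V$ does not depend on $\tau$. With $\mu^\star=\sup_s\mu(s)$, the minimax satisficing regret is

$$W(\Delta)=\sup_{\tau\in\mathbb R}\ \inf_{\text{policy}}\ \sup_{\nu:\ \mu^\star\ge\tau+\Delta}\mathbb E[R^S(\infty)].$$

An empty supremum is zero, so targets outside $[0,1]$ contribute nothing. Put $\bar W(\Delta)=W(\Delta)+1/\Delta$ and $\Lambda=1+\log J$. The symbols $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

## IV. Fast Adaptation via Satisficing Reductions

### A. Algorithm Description

Each of our three algorithms calls a regret minimizer, the *learner*, as a black box. The learner sees only the slots in which it is called.

**Algorithm 1: SAT-HOLD (stationary channels).** The inputs are epoch lengths $n_1,n_2,\dots$ and $q$ independent copies of the learner. Epoch $k$ uses copy $k\bmod q$. If $q=\infty$, every epoch uses a fresh copy.

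1. Resume this copy for $n_k$ slots. Draw one of these slots uniformly, and call its assignment $\hat s$.
2. If the sum of $Y_{t,j}-\tau_j$ over these slots is negative for some $j$, end the epoch.
3. Otherwise *hold* $\hat s$, that is, play it repeatedly. End the epoch once the sum of $Y_{t,j}-\tau_j$ over the hold falls below $-b_k$ for some $j$, where $b_k=\sqrt{\Lambda n_k}$.

The barrier in Step 3 is flat. A bad candidate therefore has a bounded cost, however close it is to the target.

**Algorithm 2: SAT-TRACK (changing channels, $J=1$).** The inputs are $\Delta$ and a learner with horizon $n$. Let $\beta_v=\Delta^{-1}\log(2(v+1)/\Delta)$. Repeat the following phase.

1. Start a fresh learner and give it $n$ slots. Stop early if the sum of $Y_t-\tau$ over its slots falls below $-\Delta n$.
2. After each learner slot, with probability $\Delta$, pause the learner and hold the assignment just played.
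3. Let $Z_u$ be the sum of $Y_t-\tau$ over the first $u$ slots of the hold, with $Z_0=0$. End the hold once $Z_u<-1$, or $Z_u<Z_v-\beta_v$ for some $0\le v<u$.

With contexts there is no single assignment to hold. Instead, coarse descriptions of the models vote.

**Definition 1.** A map $h:\mathcal X\times\mathcal S\to\{+,0\}\cup[J]$ is an *$\varepsilon$-sketch* of $\nu$ if, at every $(x,s)$,

$$g\ge6\varepsilon\ \Rightarrow\ h=+\ \Rightarrow\ g\ge5\varepsilon,$$

$$g\le0\ \Rightarrow\ h\in[J],\qquad h=j\in[J]\ \Rightarrow\ \mu_j-\tau_j\le\varepsilon-[-g]_+ .$$

Let $H(\varepsilon)$ be the logarithm of the least size of a family that contains an $\varepsilon$-sketch of every $\nu\in\mathcal V$.

A sketch approves an assignment, names a target at risk, or abstains. The entropy $H(\varepsilon)$ is at most the sup-norm metric entropy of the mean functions at radius $\varepsilon/2$. To see this, take a cover element with slack $\hat g$. Output $+$ where $\hat g\ge11\varepsilon/2$, the minimizing coordinate where $\hat g\le\varepsilon/2$, and $0$ elsewhere.

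**Algorithm 3: SAT-VOTE (contexts).** An epoch has parameters $n$ and $\varepsilon\le1/6$. It starts with a fresh learner of horizon $n$ and with equal weights, summing to one, on a smallest family of sketches. It ends after $n$ learner calls. In each slot:

1. For each $s$, let $w_+(s)$ and $w_j(s)$ be the total weights of the sketches with labels $+$ and $j$ at $(x_t,s)$. Let $w_-(s)=\sum_jw_j(s)$.
2. If $w_+(s)>w_-(s)$ for some $s$, play such an $s$. This is a *vote slot*. Otherwise call the learner.
3. Evaluate these weights at the played assignment. If $w_+w_->0$, put $\eta=\frac\varepsilon3\min\{w_+,w_-\}$ and $U_j=Y_{t,j}-\tau_j-3\varepsilon$. Multiply the weight of each sketch by
$$1-\frac{\eta}{w_-}U_j\ \text{ if its label is }j,\qquad 1+\frac{\eta}{w_+}\sum_j\frac{w_j}{w_-}U_j\ \text{ if its label is }+ .$$

### B. Time Complexity Analysis

Each algorithm calls a learner at most once per slot. SAT-HOLD adds $O(J)$ operations per slot. SAT-TRACK adds $O(1)$, since it only needs the running maximum of $Z_v-\beta_v$. Both are efficient whenever the learner is. SAT-VOTE enumerates sketches and assignments, so its guarantee is statistical only.

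### C. Main Regret Bounds and Their Discussion

#### 1) Equivalence of satisficing and regret minimization

**Theorem 1.** *Consider any class without contexts, with $J=1$.*

*(a) For every $\Delta\in(0,1]$,*
$$W(\Delta)\le16\,V^*(\Delta/32)+145/\Delta .$$

*(b) For every integer $i\ge0$,*
$$V^*(C2^{-i})\le C\sum_{k=0}^{i}\bar W(2^{-k}).$$

Since $\bar W$ is nonincreasing, the two parts give

$$\frac{c\,V^*(C\Delta)}{\log(2/\Delta)}\ \le\ \bar W(\Delta)\ \le\ C\Bigl(V^*(\Delta/32)+\frac1\Delta\Bigr).$$

**Corollary 1.** *$W(\Delta)$ is finite for all $\Delta$ if and only if $V(n)=o(n)$. Moreover, let $A\ge1$ and $\alpha\in[1/2,1)$. Suppose that $V(n)\le An^\alpha$ for all $n$, and that $V(n)\ge\kappa An^\alpha$ for all large $n$, with $\kappa>0$. Then, for all small $\Delta$,*
$$\bar W(\Delta)\asymp(A/\Delta^\alpha)^{1/(1-\alpha)},$$
*with constants that depend only on $\alpha$ and $\kappa$.*

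Thus, in the worst case over targets, satisficing costs as much as optimizing to precision $\Delta$. Its advantage is that the cost then stops growing. Without a growth condition, the logarithm cannot be removed.

**Proposition 1.** *For every large even $m$ there is a class with $W(\Delta)\le m$ for all $\Delta$ and $V^*(1/(8m))\ge c\,m\log m$.*

#### 2) Unknown margin, several targets, and non-realizable targets

Call $\rho:[1,\infty)\to\mathbb R$ *regular* with exponent $\alpha\in[1/2,1)$ if $\rho(1)\ge\sqrt\Lambda$, $\rho(n)/\sqrt n$ is nondecreasing, and $\rho(n)/n^\alpha$ is nonincreasing. Let $n_\Delta\ge1$ solve $\rho(n)=\Delta n$. For $\rho(n)=An^\alpha$, the quantity $\Delta n_\Delta$ is the rate in Corollary 1.

**Theorem 2.** *Fix a model without contexts. Let $r(n)$ be the expected standard regret of an anytime learner on this model. Run SAT-HOLD with $n_k=2^k$ and $q<\infty$.*

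*(a) Suppose that $g^\star\ge\Delta$, that $r\le\rho$ for a regular $\rho$, and that $q>1/(1-\alpha)$. Then $\mathbb E[R^S(\infty)]\le C_{\alpha,q}\,\Delta n_\Delta$.*

*(b) If $g^\star\le0$, then $\mathbb E[R^{\rm std}(T)]\le q\,r(T)+7\sqrt{\Lambda T}$. Suppose also that a probability vector $\lambda$ satisfies $\lambda\cdot(\mu(s)-\tau)\le-\Gamma<0$ for all $s$. Then the last term can be replaced by $C\sqrt\Lambda/\Gamma$.*

The policy uses neither $\Delta$ nor $\rho$, and three copies suffice for a $\tilde O(\sqrt n)$ learner. For $J=1$ and $g^\star<0$ one can take $\Gamma=-g^\star$. A learner with logarithmic regret then gives $O(\log T)$, in place of the $O((\log T)^2)$ in [1].

#### 3) Changing channels

**Theorem 3.** *Consider any class without contexts, with $J=1$. Split $[T]$ into $L$ segments, fixed in advance but unknown. Let each segment follow a model in $\mathcal V$ with margin $\Delta$. With a learner chosen from $\mathcal V$ and $\Delta$ alone, SAT-TRACK satisfies*
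$$\mathbb E[R^S(T)]\le CL\Bigl(V^*(\Delta/32)+\frac1\Delta\Bigr)+C(L-1)\frac{\log(2T)}\Delta .$$

Here $V$ is the *stationary* minimax regret. The coefficient of $\log T$ does not depend on the class.

#### 4) Contexts

Let $\ell_t=[\min\{0,g^\star(x_t)\}-g_t]_+$. This loss is the satisficing regret in slots where $g^\star(x_t)\ge0$, and the standard regret in the other slots.

**Theorem 4.** *Consider any class, any $J$, and adaptively chosen contexts.*

*(a) If the target has a known margin $\Delta$, SAT-VOTE can be tuned so that*
$$\mathbb E[R^S(\infty)]\le C\Bigl(V^*(\Delta/32)+\frac{1+H(\Delta/12)}\Delta\Bigr).$$

*(b) Let $\rho$ be regular, and suppose that each horizon $n$ has a learner with regret at most $\rho(n)$. Put $n_k=2^k$ and $\varepsilon_k=\rho(n_k)/n_k$. Assume that $H(\varepsilon_k)\le n_k\varepsilon_k^2/24$ whenever $\varepsilon_k\le1/6$, and disable voting in the other epochs. Then the following holds for all $\Delta$, $T$ and $T_0$. If almost surely at most $T_0$ slots $t\le T$ have $g^\star(x_t)<\Delta$, then*
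$$\mathbb E\sum_{t\le T}\ell_t\le C_\alpha\,\rho(n_\Delta+T_0).$$

For $T_0=0$, part (b) gives $C_\alpha\Delta n_\Delta$ without knowledge of $\Delta$. In part (a), the entropy is added to the search cost and is not multiplied by the number of assignments.

#### 5) The verification costs are necessary

**Theorem 5.** *Let the feedback be one Bernoulli reward. Let $\tau=1/2$ and $\Delta\le1/4$.*

*(a) Consider $K\ge2$ arms and at most $L$ segments, each with margin $\Delta$. If $L\ge3$ and $T\ge(LK/\Delta^2)^4$, the minimax satisficing regret is $\Theta(L(K+\log T)/\Delta)$.*

*(b) Let $\mathcal X$ and $\mathcal S$ be finite, and let $\Pi$ be any family of at least two maps $\mathcal X\to\mathcal S$. Under $\pi\in\Pi$, let the mean be $1/2+\Delta$ if $s=\pi(x)$, and $1/2-\Delta$ otherwise. The minimax value of $\mathbb E[R^S(\infty)]$ is*
$$\Theta\bigl(V^*(\Delta/32)+\Delta^{-1}\log|\Pi|\bigr).$$

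*(c) There is a contextual class with two assignments, margin $\Delta$, and $V(n)\le\sqrt{n\log(n+1)}$, on which no policy has uniformly bounded satisficing regret.*

## V. Realizable Satisficing Regret Analysis

### A. Technical Lemmas

**Lemma 1.** *Let $Z_u$ be a sum of adapted increments. Suppose that, given the past, each increment lies in an interval of length one and has mean at least $\delta>0$. Then $\mathbb P(\inf_uZ_u<-b)\le e^{-8\delta b}$.*

*Proof.* By Hoeffding's lemma, $e^{-8\delta Z_u}$ is a nonnegative supermartingale. Apply the maximal inequality. ∎

The next lemma describes a hold of SAT-HOLD.

**Lemma 2.** *A hold of $s$ with barrier $b$ has expected satisficing regret at most $b+1$. If $g(s)\ge\delta>0$, it ends with probability at most $Je^{-8\delta b}$.*

*Proof.* The regret is zero unless $g(s)<0$. In that case, let $Z_u$ be the running sum of a coordinate that attains $g(s)$, and let $\sigma$ be the length of the hold. Since $Z_{\sigma\wedge u}\ge-b-1$, optional stopping gives
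$$-g(s)\,\mathbb E[\sigma\wedge u]=-\mathbb E[Z_{\sigma\wedge u}]\le b+1 .$$
Let $u\to\infty$. The second claim follows from Lemma 1 and a union bound. ∎

### B. Regret Decomposition

We construct SAT-HOLD so that every epoch is defined even if it is never reached. Generate the whole run of each copy on its own independent feedback. For each epoch, also generate the random slot and the feedback of the hold, using fresh randomness. Concatenating the epochs, up to the first one that does not end, gives the law of the algorithm.

Let $F_k$ be the event that epoch $k$ ends, and let $X_k$ be its satisficing regret. Let $r_k$ be the expected standard regret of its learner slots, and put $a_k=r_k+b_k$.

**Lemma 3.** *If $g^\star\ge\Delta$, then*
$$\mathbb E[R^S(\infty)]\le\sum_{k\ge1}2a_k\prod_{i=\max\{1,\,k-q+1\}}^{k-1}\min\Bigl\{1,\frac{4a_i}{\Delta n_i}\Bigr\}.$$

*Proof.* We first show that $\mathbb P(F_k)\le4a_k/(\Delta n_k)$. Drop the index $k$. The epoch can end only if one of four events occurs.

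- The learner's regret in the epoch exceeds $\Delta n/2$. This has probability at most $2r/(\Delta n)$.
- For some $j$, the sum of $Y_{t,j}-\mu_j(S_t)$ over the learner slots is below $-\Delta n/2$. By Azuma–Hoeffding, this has probability at most $Je^{-n\Delta^2/2}$.
- The candidate has $g(\hat s)<\Delta/2$. This has probability at most $2r/(\Delta n)$.
- The candidate has $g(\hat s)\ge\Delta/2$, and its hold ends. This has probability at most $Je^{-4\Delta b}$.

Indeed, outside the first two events, every sum in Step 2 is nonnegative.

Put $z=\Delta n/b$. The claim is trivial for $z<2$. For $y\ge1$ we have $Je^{-\Lambda y}\le e^{-y}$. Hence, for $z\ge2$, the two exponential terms sum to
$$Je^{-\Lambda z^2/2}+Je^{-4\Lambda z}\le2e^{-z}\le\frac{2b}{\Delta n}.$$
This proves the claim.

By Lemma 2, $\mathbb E[X_k]\le r_k+b_k+1\le2a_k$. Epoch $k$ is reached only on $F_1\cap\dots\cap F_{k-1}$. Keep only the last $q-1$ of these events. They are independent of one another and of $X_k$, because $q$ consecutive epochs use different copies. Summing over $k$ completes the proof. ∎

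### C. Proof of Theorem 1

**Part (a).** Let $D=V^*(\Delta/32)$, which we may assume is finite. Choose
$$n=\bigl\lceil32(D+1)/\Delta+256/\Delta^2\bigr\rceil. \tag{1}$$
There is a learner with horizon $n$ whose regret on every model is at most
$$D+1+\Delta n/32\le\Delta n/16. \tag{2}$$
Run SAT-HOLD with this learner, $q=\infty$, and $n_k=n$. Since $b_k=\sqrt n\le\Delta n/16$, we have $a_k\le\Delta n/8$. Every factor in the product in Lemma 3 is then at most $1/2$. The regret is at most $\Delta n/2\le16D+145/\Delta$.

**Part (b).** Assume that the right side is finite. We build a regret minimizer that searches for $\mu^\star$ by calling satisficing policies.

*Step 1: probes.* Fix a scale $\varepsilon\in(0,1]$ and a level $v\in\mathbb R$. By the definition of $W$, some policy has expected satisficing regret at most $\bar W(\varepsilon)$ for the target $v$ whenever $\mu^\star\ge v+\varepsilon$. Put $b=16\bar W(\varepsilon)$ and $m=\lceil2b/\varepsilon\rceil$. Note that $b\varepsilon\ge16$.

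A *probe* runs this policy and tracks $Z_u=\sum_{t\le u}(Y_t-v+\varepsilon)$. It rejects as soon as $Z_u<-b$. It accepts if it has not rejected after $m$ slots. Call the answer *wrong* if it rejects when $v\le\mu^\star-\varepsilon$, or accepts when $v\ge\mu^\star+2\varepsilon$.

If $v\le\mu^\star-\varepsilon$, use the inequality
$$Z_u\ge-R^S(u)+\sum_{t\le u}\bigl(Y_t-\mu(S_t)+\varepsilon\bigr).$$
Markov's inequality and Lemma 1, each at level $b/2$, bound the rejection probability by $1/8+e^{-4b\varepsilon}$. If $v\ge\mu^\star+2\varepsilon$, the drift of $Z$ is at most $-\varepsilon$. Azuma–Hoeffding then gives $\mathbb P(Z_m\ge-b)\le e^{-m\varepsilon^2/2}\le e^{-16}$. A probe is therefore wrong with probability at most $1/4$.

The barrier also controls the cost at levels where the policy has no guarantee. If the probe lasts $\sigma$ slots, its expected standard regret is
$$\mathbb E\sum_{t\le\sigma}(\mu^\star-Y_t)\le(|\mu^\star-v|+\varepsilon)m+b+1\le C\,\bar W(\varepsilon)\Bigl(1+\frac{|\mu^\star-v|}\varepsilon\Bigr). \tag{3}$$
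Here we used $Z_{\sigma-1}\ge-b$ and bounded the last slot by one.

*Step 2: stages.* Let $\delta\le1/2$ be a universal constant, to be fixed below. A *stage* at scale $\varepsilon$ starts from a level $v$ and performs a sequence of tests. Test $j$ takes the majority of an odd number $O(j\log(1/\delta))$ of independent probes, so that it is wrong with probability at most $\delta^j$.

The first test is at $v$. If it accepts, test $v+\varepsilon,v+2\varepsilon,\dots$ until the first rejection. Otherwise test $v-\varepsilon,v-2\varepsilon,\dots$ until the first acceptance. The stage outputs the last tested level $v'$.

Let $G$ be the number of tests. Put $\xi=|v-\mu^\star|/\varepsilon$ and $\xi'=|v'-\mu^\star|/\varepsilon$, and condition on $v$. For $j\ge\xi+3$, the stage continues past test $j$ only if that test is wrong. Hence $\mathbb P(G>j)\le2^{-j}$ for these $j$, and
$$\mathbb E(1+\xi+G)^6\le C(1+\xi)^6, \tag{4}$$
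with $C$ independent of $\delta$.

With probability at least $1-2\delta$, no test is wrong. In that case the last two levels are an accepted $u<\mu^\star+2\varepsilon$ and a rejected $u+\varepsilon>\mu^\star-\varepsilon$, so $\xi'\le3$. In all cases $\xi'\le\xi+G$. By Cauchy–Schwarz and (4),
$$\mathbb E(1+\xi')^3\le64+C\sqrt\delta\,(1+\xi)^3 .$$
Fix $\delta$ so that $C\sqrt\delta\le1/16$.

Test $j$ uses $O(j)$ probes at a level within $(\xi+j-1)\varepsilon$ of $\mu^\star$. Whether it takes place is decided before it begins. By (3) and (4), the expected regret of the stage is at most
$$C\,\bar W(\varepsilon)\,\mathbb E\sum_{j\le G}j(\xi+j)\le C\,\bar W(\varepsilon)(1+\xi)^3. \tag{5}$$

*Step 3: the learner.* Start from $v=0$. Run one stage at each scale $1,1/2,\dots,2^{-i+1}$, and then repeat stages at scale $2^{-i}$. Each stage starts from the previous output.

The normalized error at the start of the next stage is at most $2\xi'$. Thus
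$$\mathbb E(1+\xi_{\rm next})^3\le512+\tfrac12\,\mathbb E(1+\xi)^3 .$$
Initially $\xi\le1$, so $\mathbb E(1+\xi)^3\le1024$ at every stage. By (5), each stage at scale $\varepsilon$ has expected regret at most $C\bar W(\varepsilon)$.

Every stage contains an accepted probe, so it lasts at least $\bar W(\varepsilon)/\varepsilon$ slots. At most $1+n2^{-i}/\bar W(2^{-i})$ stages at the last scale begin by slot $n$. Since instantaneous regret is nonnegative,
$$V(n)\le C\sum_{k=0}^i\bar W(2^{-k})+C2^{-i}n .$$
This holds for all $n$, which proves (b). ∎

**Proof of Corollary 1.** The function $V^*$ is finite on $(0,\infty)$ exactly when $V(n)=o(n)$. The first claim therefore follows from Theorem 1.

Let $\Phi(u)=(A/u^\alpha)^{1/(1-\alpha)}$. We have $V^*\le\Phi$, and $1/u\le\Phi(u)$ for $u\le1$. Theorem 1(a) gives $\bar W\le C\Phi$. For small $u$, the choice $n=\lfloor(\kappa A/2u)^{1/(1-\alpha)}\rfloor$ gives $V^*(u)\ge un\ge c\,\Phi(u)$.

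In Theorem 1(b), bound each of the last $p$ terms by $\bar W(2^{-i})$, and bound the others by $C\Phi(2^{-k})$. Since $\Phi(2u)\le\Phi(u)/2$, for large $i$ we obtain
$$c\,\Phi(2^{-i})\le Cp\,\bar W(2^{-i})+C2^{-p}\,\Phi(2^{-i}).$$
A large constant $p=p(\alpha,\kappa)$ absorbs the last term. Monotonicity extends the bound to non-dyadic $\Delta$. ∎

### D. Proof of Theorem 2(a)

By the end of epoch $k$, its copy has run for fewer than $2n_k$ slots. Thus $a_k\le\rho(2n_k)+b_k\le3\rho(n_k)$. Write $N=n_\Delta$ and apply Lemma 3.

Since $\rho(n)/\sqrt n$ is nondecreasing, the terms with $n_k<2^qN$ sum to at most $C\rho(2^qN)\le C2^q\Delta N$.

If $n_k\ge2^qN$, the product has $q-1$ factors, each with $n_i\ge N$. For $n\ge N$ we have $\rho(n)\le\Delta N(n/N)^\alpha$. Each factor is therefore at most $12(2^qN/n_k)^{1-\alpha}$, and the $k$th term is at most
$$C_{\alpha,q}\,\Delta N\,(n_k/N)^{\alpha-(q-1)(1-\alpha)} .$$
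The exponent equals $1-q(1-\alpha)<0$, so the series converges geometrically. ∎

### E. Proof of Theorem 3

Use the horizon and the learner from (1) and (2). We may assume $T>1/\Delta$, since $R^S(T)\le T$. Let $\mathcal L$ be the set of learner slots up to $T$, and let $P$ be the number of phases begun by $T$. Define
$$Q=\sum_{t\in\mathcal L}g_t\,\mathbf 1\{g_t\ge\Delta/2\}.$$

*Step 1: surplus.* Under a fixed model, consider a hold with slack $g\ge\Delta/2$. By Lemma 1, it ends with probability at most
$$e^{-8g}+\sum_{v\ge0}e^{-4\Delta\beta_v}\le1-\frac{3g}4+\frac\Delta8\le1-\frac g2 .$$
So a learner slot with $g_t\ge\Delta/2$ is the last learner slot of its segment with conditional probability at least $\Delta g_t/2$. There are at most $L$ such last slots. Hence $\mathbb E[Q]\le2L/\Delta$.

*Step 2: number of phases.* At the start of a phase, consider a virtual $n$-slot run of its learner under the current model. Couple it with the real run until the phase or the segment ends.

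By (2), the virtual regret is at most $\Delta n/4$ with probability at least $3/4$. By Lemma 1, all partial sums of $Y_t-\mu(S_t)+\Delta$ are at least $-3\Delta n/4$, except with probability $e^{-6\Delta^2n}\le1/4$. On both events the run is not stopped early, and
$$\sum_t g_t\,\mathbf 1\{g_t\ge\Delta/2\}\ge\sum_tg_t-\Delta n/2\ge\Delta n/4 .$$

With conditional probability at least $1/2$, a phase therefore either contains the last slot of a segment or adds at least $\Delta n/4$ to $Q$. It follows that
$$\tfrac12\mathbb E[P]\le L+\frac{4\,\mathbb E[Q]}{\Delta n}\le2L .$$

*Step 3: learner slots.* We have
$$[-g_t]_+=[g_t]_+-g_t\le\Delta/2+g_t\mathbf 1\{g_t\ge\Delta/2\}-g_t .$$
The early stopping rule gives
$$\mathbb E\sum_{t\in\mathcal L}(-g_t)=\mathbb E\sum_{t\in\mathcal L}(\tau-Y_t)\le(\Delta n+1)\,\mathbb E[P].$$
This also covers phases in which the model changes. Since $|\mathcal L|\le nP$ and $1/\Delta\le\Delta n$, the learner slots cost at most $CL\Delta n$.

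*Step 4: holds.* The expected number of holds is at most $\Delta\,\mathbb E|\mathcal L|\le4L\Delta n$. Cut each hold into pieces at the change points. On a piece with negative slack, optional stopping shows that the expected regret equals the expected decrease of $Z$.

This decrease is at most $2$ on the first piece of a hold, and at most $\beta_T+1$ on a later piece. There are at most $L-1$ later pieces in total. Finally, $\beta_T\le2\Delta^{-1}\log(2T)$ and $\Delta n\le C(D+1/\Delta)$. Adding the costs proves the theorem. ∎

### F. Proof of Theorem 4

Call a slot an *error* if it is a vote slot with $g_t\le0$, or a learner slot with $g_t\ge6\varepsilon$. The next lemma bounds both kinds at once.

**Lemma 4.** *In one epoch of SAT-VOTE, conditionally on its start,*
$$\mathbb E\sum_{\text{errors }t}\bigl(\varepsilon+[-g_t]_+\bigr)\le3H(\varepsilon)/\varepsilon .$$

*Proof.* An update moves the signed amount $\eta\sum_jw_jU_j/w_-$ to the approving sketches from the objecting ones. The total weight therefore remains one. All weights stay positive, because $|U_j|\le3/2$.

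Fix a sketch $h$ of the true model in the family. In slot $t$ its weight is multiplied by $1+\gamma_t\zeta_t$. Here $\gamma_t\in[0,\varepsilon/3]$ is determined before the feedback, and $|\zeta_t|\le3/2$. We set $\gamma_t=0$ if $h$ abstains or no update occurs.

When $\gamma_t>0$, Definition 1 shows that $\zeta_t$ has conditional mean at least $2\varepsilon+[-g_t]_+$. For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. The log weight of $h$ thus has conditional drift at least
$$\gamma_t\bigl(2\varepsilon+[-g_t]_+-\tfrac94\gamma_t\bigr)\ge\gamma_t\bigl(\varepsilon+[-g_t]_+\bigr).$$
The log weight starts at $-H(\varepsilon)$ and never exceeds zero. Hence $\mathbb E\sum_t\gamma_t(\varepsilon+[-g_t]_+)\le H(\varepsilon)$.

In an erroneous vote slot, $h$ objects and $0<w_-<w_+$. In an erroneous learner slot, $h$ approves and $0<w_+\le w_-$. In both cases $\gamma_t=\varepsilon/3$, which proves the lemma. ∎

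Whether the learner is called is decided before it acts. The contexts it receives therefore come from a valid adaptive adversary, and its regret bound $r$ applies. If it is called fewer than $n$ times, complete its run with arbitrary contexts; this only increases its regret.

We have $\ell_t\le\min\{[-g_t]_+,\ g^\star(x_t)-g_t\}$. By Lemma 4, the conditional expected loss of an epoch is at most
$$r+3H(\varepsilon)/\varepsilon. \tag{6}$$

Now suppose $\varepsilon\le\Delta/12$. Every learner slot has $g^\star(x_t)<\Delta$, or has regret above $\Delta/2$, or is an error. By Markov's inequality, the conditional probability that the epoch ends by slot $T$ is at most
$$\frac1n\Bigl(T_0+\frac{2r}\Delta+\frac{3H(\varepsilon)}{\varepsilon^2}\Bigr). \tag{7}$$

*Part (a).* Here $T_0=0$. With $D=V^*(\Delta/32)$, use in every epoch
$$\varepsilon=\Delta/12,\qquad n=\bigl\lceil32(D+1)/\Delta+1728H(\varepsilon)/\Delta^2\bigr\rceil .$$
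As in (2), we can take $r\le\Delta n/16$. Then (7) is at most $1/2$, so the expected number of epochs is at most two. The claim follows from (6) by letting $T\to\infty$.

*Part (b).* By (6), epoch $k$ costs at most $\frac98\rho(n_k)$. This also holds when voting is disabled. Put $N=n_{\Delta/12}+24T_0$. The epochs with $n_k<N$ cost at most $C\rho(N)$ in total.

For $n_k\ge N$, the bound (7) is at most $\frac1{24}+\frac16+\frac18=\frac13$. Since $\rho(n_{k+1})\le2\rho(n_k)$, these epochs also cost at most $C\rho(N)$. Regularity gives $n_{\Delta/12}\le12^{1/(1-\alpha)}n_\Delta$, so $\rho(N)\le C_\alpha\rho(n_\Delta+T_0)$. ∎

### G. Discussion on the Theoretical Analysis

The converse in Theorem 1 concerns the worst target. A particular low target can be much easier. For changing and contextual environments, the upper bounds hold for every class, while tightness is proved for the families in Theorem 5. Theorem 2 shows that data can be retained across phases when a few independent learners are used. It does not analyze the single-posterior "retain" variant of [1].

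## VI. Applications

We use the following bound from [16]. Consider a semi-bandit with $d$ base arms, actions of size $m$, and adversarial outcomes in $[0,1]$. Some learner has expected regret at most $2\sqrt{2mdn}$ against every fixed action. We also use the fact that $V(n)\le A\sqrt n$ implies $V^*(\Delta)\le A^2/(4\Delta)$.

**Interference.** Let the ACK of each UE be an arbitrary unknown function of an i.i.d. channel state, its own beam and rate, and the beams of at most $I$ known other UEs. Treat each UE together with one such local configuration as a base arm. Then $d\le M(BK)^{I+1}R$ and $m=M$. After averaging over UEs, Theorem 1 gives
$$W(\Delta)=O\bigl((BK)^{I+1}R/\Delta\bigr),$$
independently of $M$. The model of [1] is the case $I=0$. With $L$ segments, Theorem 3 gives $O\bigl(L((BK)^{I+1}R+\log T)/\Delta\bigr)$.

**Per-UE targets.** In the model of [1] with $J=M$, the slack is monotone and 1-Lipschitz, in sup norm, in the $d=MBKR$ base-arm means. CUCB then has regret $O(\sqrt{dn\log(2n)})$, and $O(\log n)$ on each fixed instance [17]. Its oracle is a bottleneck assignment problem, which is solvable in polynomial time.

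The bound $\rho(n)=C\sqrt{dn(5+\log n)}$ is regular with $\alpha=3/5$. With $q=3$, Theorem 2 bounds the total shortfall of the worst-served UE by $O(d\log(2d/\Delta)/\Delta)$, without knowledge of $\Delta$.

**Continuous steering.** For 1-Lipschitz means on $[0,1]^p$, we have $V(n)\asymp n^{(p+1)/(p+2)}$. The upper bound follows by applying [16] with $m=1$ on a grid, and the lower bound is in [19]. Corollary 1 gives $W(\Delta)\asymp\Delta^{-(p+1)}$, which meets the lower bound of [4] with no logarithmic loss.

For $d$-dimensional linear bandits on a compact convex subset of the unit ball, the anytime learner of [18] has regret $O(d\sqrt n)$. Theorem 2 gives $O(d^2/\Delta)$, with at most one linear optimization per slot.

**Side information.** With $K$ assignments, $J=1$, and a finite class of at least two models, Exp4 has regret $O(\sqrt{Kn\log|\mathcal V|})$ [20]. Theorem 4 gives $O(K\log|\mathcal V|/\Delta)$.

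Suppose instead that the $K$ means are 1-Lipschitz, in sup norm, in a position $x\in[0,1]^p$. Divide the positions into cells of side at most $\Delta/128$. In each cell, restart the learner of [16] every $m'=\lceil CK/\Delta^2\rceil$ visits. Each run has regret at most $\Delta m'/32$, and each cell has at most one unfinished run. Hence $V^*(\Delta/32)=O_p(K\Delta^{-p-1})$.

Sketches can be taken constant on cells of side $\varepsilon/2$, so $H(\varepsilon)=O_p(K\varepsilon^{-p})$. The satisficing regret is therefore $O_p(K/\Delta^{p+1})$ along any trajectory with margin $\Delta$, of any length.

## VII. Conclusion and Future Research

In every stationary bandit class, satisficing and regret minimization reduce to each other, and their minimax values are related by conjugation. Changes and contexts add a verification cost, for which we gave general upper bounds and matching lower bounds on explicit families. For beam and rate adaptation, the results cover interference, per-UE targets, abrupt channel changes and side information.

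Three problems remain. The first is an efficient version of SAT-VOTE. The second is a converse for every contextual class. The third is an extension to temporally correlated fading.

## Appendix A: Proofs of the Lower Bounds

**Lemma 5.** *In the setting of Theorem 5, let $\omega$ be a random environment with finitely many values. Suppose that all its means are $1/2\pm\Delta$ and that the contexts are deterministic. For any policy, the history $\mathcal F_T$ satisfies*
$$I(\omega;\mathcal F_T)\le22\,\Delta\,\mathbb E[R^S(T)].$$

*Proof.* Given the past and $S_t$, let $p$ be the posterior probability that $S_t$ has mean $1/2+\Delta$. The conditional expected regret is $\Delta(1-p)$. Use $\mathrm{kl}(y,\bar y)\le(y-\bar y)^2/(\bar y(1-\bar y))$, where $\bar y\in[1/4,3/4]$ is the posterior mean. The information in $Y_t$ is at most $\frac{16}3\cdot4\Delta^2p(1-p)\le22\Delta^2(1-p)$. Sum by the chain rule. ∎

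### A. Proof of Theorem 5

**Part (a).** The upper bound is Theorem 3 with $V(n)\le2\sqrt{2Kn}$. We prove the two terms of the lower bound separately.

For the term $LK/\Delta$, use $L$ segments of length $n=\lceil K/(200\Delta^2)\rceil$, and extend the last one to $T$. In each segment, an independent uniform arm has mean $1/2+\Delta$, and the others have mean $1/2-\Delta$. Compare with the model in which all arms have mean $1/2-\Delta$, as in the standard argument [20]. By Pinsker's and Jensen's inequalities, the expected fraction of good plays in these $n$ slots is at most
$$\frac1K+\sqrt{\frac{22\Delta^2(n-1)}{2K}}\le\frac34 .$$
Each segment thus costs at least $K/(800\Delta)$.

For the term $L\log T/\Delta$, we follow the construction of [5]. Take $\lfloor(L-1)/2\rfloor\ge L/4$ blocks. Each block has $m=\lfloor T/(Lw)\rfloor$ windows of length $w=\lceil\log(2T)/\Delta^2\rceil$. The assumption on $T$ gives $m\ge\sqrt T$.

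Arm 1 has mean $1/2+\Delta$ and arm 2 has mean $1/2-\Delta$, except in one independent uniform window per block, where the two means are exchanged. All other arms copy arm 1. There are at most $L$ segments.

Complement the feedback whenever arm 2 is played. The resulting bit has the law of arm 1, whatever the policy. A majority vote in each window then recovers $\omega$ with probability at least $1-Te^{-2w\Delta^2}\ge1/2$. Fano's inequality gives $I(\omega;\mathcal F_T)\ge\frac L{16}\log T-\log2$. Lemma 5 completes the proof.

**Part (b).** We have $H\le\log|\Pi|$, so Theorem 4(a) gives the upper bound. In this class $R^S=R^{\rm std}/2$. The minimax value is therefore at least $\sup_nV(n)/2\ge V^*(\Delta/32)/2$.

Next, draw $\pi$ uniformly and present the contexts cyclically. If the expected satisficing regret is finite, then almost surely only finitely many plays differ from $\pi(x_t)$. The plays in the last complete cycle then identify $\pi$ with probability tending to one. By Fano's inequality, $I(\pi;\mathcal F_T)\to\log|\Pi|$. Lemma 5 gives the lower bound $\log|\Pi|/(22\Delta)$.

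**Part (c).** Use the means of part (b) with $\mathcal X=\mathbb N$, $\mathcal S=\{0,1\}$, and $\pi_i(x)=\mathbf 1\{x=i\}$ for $i\in\mathbb N$. Restricting to $i,x\le N$ shows that the minimax satisficing regret is at least $\log N/(22\Delta)$ for every $N$.

To bound $V$, assign the reward $1-Y_t$ to the action not played. The resulting reward vector has the correct means, and its law does not depend on the action. As in [15], use $n+1$ experts. Expert $0$ always plays $0$. Expert $u\in[n]$ plays $0$ before slot $u$, and $\mathbf 1\{x_t=x_u\}$ from slot $u$ on.

One of these experts agrees with the true map in all $n$ slots. Exponential weights has regret at most $\sqrt{(n/2)\log(n+1)}$ against the best expert in hindsight [21]. This proves the claim. ∎

### B. Proof of Proposition 1

The arms are pairs $(j,a)\in[m]^2$, and we call $j$ the group. A model consists of a level $\theta\in[m]$ and hidden indices $a_1,\dots,a_m$. Arm $(j,a)$ pays $(m+j)/(2m)$ if $j\le\theta$ and $a=a_j$. Otherwise it pays zero. To meet an attainable target, scan the lowest group whose positive payoff would reach it. Thus $W\le m$.

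Put $\Delta=1/(8m)$, $D=V^*(\Delta)\le m^2$, and $n=\lceil(D+1)/\Delta\rceil$. Some policy has regret at most $2\Delta n\le2D+3$ on every model. Draw the model uniformly. Every suboptimal arm has gap at least $4\Delta$, so the arm played in a uniform slot reveals $\theta$ with probability at least $1/2$. By Fano's inequality,
$$I(\theta;\mathcal F_n)\ge\tfrac12\log m-\log2 .$$
The number $N_0$ of zero payoffs satisfies $\mathbb E[N_0]\le4D+6$.

To bound the information from above, enlarge the history. Call a group *resolved* once it has paid a positive amount, or once $m/2$ of its arms have paid zero. In the second case, reveal whether $j\le\theta$ and, if so, reveal $a_j$. There are at most $2N_0/m$ such messages, and each carries at most $\log2$ nats about $\theta$.

Only a new arm in an unresolved group has an uncertain payoff, and there are at most $N_0+m$ such plays. Given $\theta$ and the history, its success probability is either $0$ or a known $p\le2/m$. The play therefore carries at most $-\log(1-p)\le4/m$ nats. Hence $I(\theta;\mathcal F_n)\le6\,\mathbb E[N_0]/m+4$, and $D\ge c\,m\log m$ for large $m$. ∎

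## Appendix B: Standard Regret Analysis for Non-Realizable Target

We prove Theorem 2(b). Each copy plays at most $T$ slots by time $T$, so the learner slots cost at most $q\,r(T)$.

Since $g^\star\le0$, we have $g^\star-g_t\le[-g_t]_+$. By Lemma 2, the hold of epoch $k$ costs at most $b_k+1\le2b_k$, conditionally on its start. It can start by time $T$ only if $n_k\le T$. All holds together therefore cost at most
$$\sum_{k:\,2^k\le T}2\sqrt{\Lambda2^k}\le7\sqrt{\Lambda T}.$$

Now suppose that $\lambda$ and $\Gamma$ exist. The hold of epoch $k$ starts only if the sum of $\lambda\cdot(Y_t-\tau)$ over its learner slots is nonnegative. By Azuma–Hoeffding, this has probability at most $e^{-2n_k\Gamma^2}$. The holds then cost at most
$$\sum_{k\ge1}2\sqrt{\Lambda2^k}\,e^{-2^{k+1}\Gamma^2}\le C\sqrt\Lambda/\Gamma .\qquad∎$$

## References

[1] E. Özyıldırım, B. Yaycı, U. E. Akturk, and C. Tekin, "Multi-user mmWave beam and rate adaptation via combinatorial satisficing bandits," arXiv:2604.14908, 2026.

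[2] H. A. Simon, "A behavioral model of rational choice," *Quart. J. Econ.*, 1955.

[3] T. Michel, H. Hajiabolhassan, and R. Ortner, "Regret bounds for satisficing in multi-armed bandit problems," *Trans. Mach. Learn. Res.*, 2023.

[4] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits," *ICLR*, 2025; extended version, arXiv:2406.06802.

[5] Y. Zhang, R. Zhu, and Q. Xie, "On the peril of (even a little) nonstationarity in satisficing regret minimization," arXiv:2603.18514, 2026.

[6] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," *COLT*, 2013.

[7] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[8] A. Tamatsukuri and T. Takahashi, "Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function," *BioSystems*, 2019.

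[9] A. Hüyük and C. Tekin, "Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives," *Mach. Learn.*, 2021.

[10] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits with knapsacks," arXiv:2610.39321, 2026.

[11] A. Wald, *Sequential Analysis*. Wiley, 1947.

[12] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[13] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," *SODA*, 2007.

[14] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," *STOC*, 1997.

[15] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[16] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

[17] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," *ICML*, 2013.

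[18] A. Gopalan, "Efficient randomized sampling for linear bandits with optimal minimax regret," arXiv:2612.40460.

[19] S. Bubeck, G. Stoltz, and J. Y. Yu, "Lipschitz bandits without the Lipschitz constant," *ALT*, 2011.

[20] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, 2012.

[21] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.
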